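# Local additive estimation with interactions of fixed sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local additive estimation fits an additive model in a window around each point. Over smoothness classes this cannot improve on the classical minimax rate. We show that the dimension does drop when smoothness is replaced by the assumption that each interaction has a fixed sign, and we determine by how much. If all interactions of order $k$ among $d$ covariates have fixed signs, the minimax risk is $n^{-2/(2+\tilde d)}$ up to logarithmic factors, where
$$\tilde d=\max\Big\{\frac dk,\ \frac{2(d-1-\tau)}{2k-1}\Big\}.$$
Here $\tau$ is the value of an explicit linear program that measures conflict among the signs. The rate therefore depends on which covariates are complements and which are substitutes, and conflicting signs make estimation easier. With enough conflict, pairwise signs give exactly the rate $n^{-4/(4+d)}$ of twice differentiable functions. One estimator attains all these rates without knowing the order, the signs or the design density.

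## 1 Introduction

Additive regression functions can be estimated at a one-dimensional rate (Stone 1985), but an additive fit is inconsistent as soon as covariates interact. Park and Seifert (2008) proposed to impose additivity only inside a small window. They reported a pointwise mean squared error of order $n^{-8/(9+d)}$ for $d\le 8$, and interpreted it as a reduction of $d$ to the *equivalent dimension* $(d+1)/2$.

Smoothness alone cannot support such a reduction uniformly. For $d\ge2$ the reported rate is faster than the minimax rate over a ball of twice differentiable functions (Stone 1980), and with four derivatives a local cubic fit is faster still. One is led to ask whether there are natural classes on which local additivity holds automatically, and what their true equivalent dimension is.

Sign restrictions provide such classes. In economics one often knows whether two inputs are *complements*, $r''_{ij}\ge0$, or *substitutes*, $r''_{ij}\le0$, without knowing a functional form (Topkis 1998; Beresteanu 2007). Stated through mixed differences, these conditions require no derivatives. They do force local additivity. Indeed, the mixed differences over squares of side $w$ that tile a two-dimensional section have a common sign and a bounded sum, so their average size is $O(w^2)$.

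The closest earlier results concern two extreme cases. If the first differences have fixed signs, we have isotonic regression, with rate $n^{-1/d}$ up to logarithms for $d\geq 2$ (Gao and Wellner 2007; Han et al. 2019; Deng and Zhang 2020). If the mixed differences of all orders up to $d$ are nonnegative, the rate is $n^{-2/3}$ up to logarithms (Fang et al. 2021). The bivariate case is also treated by Hütter et al. (2020). In both extremes, the signs of highest order can be made positive by reflecting coordinates or negating the response. For pairwise interactions among four or more covariates this is no longer possible.

We determine the minimax exponent for every dimension, every order of interaction and every pattern of signs. There are three main findings.

1. The exponent depends on the signs, and only through one fractional covering number.
2. The hardest case is the one in which all signs agree. For $d>4$ pairwise complementary covariates the rate is $n^{-3/(d+2)}$, and reversing a single sign improves it by a power of $n$.
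3. For most patterns of pairwise signs the equivalent dimension is $d/2$. The same holds for Lipschitz functions of complementary inputs with diminishing returns.

Section 2 contains the results and the estimator, and Section 3 evaluates the exponent in examples. The remaining proofs are in the Appendix.

## 2 Local additive estimation under sign restrictions

### 2.1 Preliminaries

We observe $n\ge2$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^d$ has density $f$ and $Y=r(\mathbf X)+\varepsilon$. The risk is $\mathrm{MISE}[\hat r]=E\int(\hat r-r)^2f$. Norms $\|\cdot\|_p$ of functions refer to Lebesgue measure. For a vector $y$ and an index set $S$, we write $y(S)=\sum_{j\in S}y_j$ and $S+i=S\cup\{i\}$.

A *box in $S$* is a product $I=\prod_{j\in S}[a_j,b_j]$. The mixed difference $\Delta_Ir$ is obtained by subtracting, successively for each $j\in S$, the value at $x_j=a_j$ from the value at $x_j=b_j$. It is a function of the coordinates outside $S$, and it equals $r$ if $S$ is empty. A *grid in $S$* is the set of all boxes $\prod_{j\in S}I_j$ with $I_j\in\mathcal I_j$, where each $\mathcal I_j$ is a finite family of disjoint closed intervals.

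Fix an order $1\le k\le d$. A *sign pattern* $s$ assigns a sign $s_T\in\{-1,1\}$ to every $T\subset\{1,\dots,d\}$ with $|T|=k$. The class $\mathcal F(s)$ consists of the Borel functions $r$ that satisfy the following two conditions.

**(A.1)** For every $T$ with $|T|=k$ and every box $I$ in $T$, $s_T\Delta_Ir\ge0$ everywhere.

**(A.2)** $|r|\le1$, and $\sum_I|\Delta_Ir|\le2^k$ everywhere, for every grid in a set $S$ with $1\le|S|<k$.

For $k=2$, (A.2) bounds the variation of $r$ along each axis. Some such condition is needed, since (A.1) says nothing about additive functions. The bound on the sum is automatic when the differences in $S$ have a fixed sign, because the sum is then at most $|\Delta_{[0,1]^S}r|$. In particular, it also holds for $|S|=k$.

The design and the errors satisfy:

**(A.3)** $f\le B$.

**(A.4)** $E[e^{z\varepsilon}\mid\mathbf X]\le e^{\sigma^2z^2/2}$ for all real $z$.

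Positive constants $c,C$ depend only on $d$, $B$ and $\sigma$.

Call a set $F$ of $2k$ indices *frustrated* if it can be partitioned into $S,S',\{i\},\{j\}$, with $|S|=|S'|=k-1$, so that
$$s_{S+i}\,s_{S+j}\,s_{S'+i}\,s_{S'+j}=-1. \tag{1}$$
For $k=2$, this means that $F$ carries a negative four-cycle of the signed graph $s$ in the sense of Harary (1953). The word comes from the theory of spin glasses (Toulouse 1977). Define
$$\tau=\min\Big\{\sum_{j=1}^dy_j:\ y\ge0,\ \ y(F)\ge1\text{ for every frustrated }F\Big\}. \tag{2}$$
Then $0\le\tau\le d/(2k)$. Finally, put
$$\rho=\min\Big\{\frac{2k}{2k+d},\ \frac{2k-1}{2k-2+d-\tau}\Big\}=\frac2{2+\tilde d},\qquad
\tilde d=\max\Big\{\frac dk,\ \frac{2(d-1-\tau)}{2k-1}\Big\}. \tag{3}$$
Thus $\tilde d$ is the dimension in which Lipschitz functions have the rate $n^{-\rho}$. We have $\tilde d=d/k$ exactly when $2k\tau\ge d-2k$.

### 2.2 Main result

The estimator $\hat r$ is defined in Section 2.6. It uses only the data and $\sigma$.

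**Theorem 1.** *Let $1\le k\le d$ and let $s$ be any sign pattern of order $k$.*

*(i) Under (A.3) and (A.4),*
$$\sup_{r\in\mathcal F(s)}\mathrm{MISE}[\hat r]\le Cn^{-\rho}(\log n)^{d+1}.$$
*If $k<d$ and $2k\tau>d-2k$, the logarithmic factor can be omitted.*

*(ii) Suppose that $1/B\le f\le B$ and that $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf X$. Then every estimator $\tilde r$, even one that knows $f$ and $s$, satisfies*
$$\sup_{r\in\mathcal F(s)}\mathrm{MISE}[\tilde r]\ge cn^{-\rho}.$$
*This remains true if arbitrary signs are also prescribed for the differences of orders $1,\dots,k-1$.*

*Proof.* We use the propositions stated below. Part (i) follows by inserting the function of Proposition 5 into Proposition 4.

For (ii), take the functions $r_\omega$, $\omega\in\{0,1\}^N$, of Proposition 2. If $\omega$ and $\omega'$ differ only in entry $q$, the Kullback–Leibler divergence between the laws of the two samples is at most $nB\|b_q\|_2^2/(2\sigma^2)\le\alpha$, where $\alpha$ is a constant. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), every estimator of $\omega$ then has maximal expected Hamming loss at least $Ne^{-\alpha}/4$. Replacing $\tilde r$ by the nearest $r_\omega$ at most doubles its $L_2$ error, and each wrong entry adds at least $c/n$ to the squared error. The maximal risk is therefore at least $cN/n\ge cn^{-\rho}$. $\square$

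### 2.3 Behavior for pairwise interactions

For $k=2$, the rate is
$$n^{-4/(d+4)}+n^{-3/(d+2-\tau)}. \tag{4}$$
For $d\le4$ the exponent does not depend on the signs. For $d>4$ it increases with $\tau$ until $\tau=d/4-1$. Beyond that point the minimax risk has exact order $n^{-4/(d+4)}$. This is the rate of Stone (1982) for two bounded derivatives, although members of $\mathcal F(s)$ may be discontinuous.

The same estimator has risk $O(n^{-2/3})$ if $r\in\mathcal F(s)$ happens to be additive, by Propositions 4 and 5. So it keeps the one-dimensional rate for functions of bounded variation.

One often knows, in addition, that $r$ is convex or concave in some individual covariates. This prescribes diagonal signs $s_{jj}$, which enter the formula in the same way as the others.

**(A.1′)** Condition (A.1) holds with $k=2$, and $r$ is 1-Lipschitz in each coordinate. For every $j$ in a given index set, $s_{jj}r$ is convex in $x_j$.

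Under (A.1′), call a multiset $F=\{a,b,i,j\}$ frustrated if the signs $s_{ai},s_{aj},s_{bi},s_{bj}$ are all prescribed and have product $-1$. Define $\tau$ by (2), counting multiplicities in $y(F)$.

**Theorem 2.** *With this value of $\tau$, Theorem 1 holds for the class defined by (A.1′) and (A.2).*

For example, let $d\geq3$ and suppose that all inputs are complements with diminishing returns, so that $s_{ij}=1$ for $i\ne j$ and $s_{jj}=-1$. Then (2) requires $2y_i+y_b+y_j\ge1$ for all distinct $i,b,j$. Averaging these constraints gives $\tau=d/4$, so the minimax risk has exact order $n^{-4/(d+4)}$. Joint concavity is not needed. For substitutes with diminishing returns we have $\tau=0$, and for $d>4$ the exponent is only $3/(d+2)$.

### 2.4 Behavior for general sign patterns

A pattern of the form $s_T=\gamma_0\prod_{j\in T}\gamma_j$, with $\gamma_0,\dots,\gamma_d\in\{-1,1\}$, has $\tau=0$. These are the patterns of ridge functions whose profile has a $k$th derivative of constant sign. The next result shows that every pattern with $\tilde d>d/k$ has this form on all sets of small weight.

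**Proposition 1.** *Suppose that $2k\tau<d-2k$, and let $y$ solve (2). Then at least $2k+1$ entries of $y$ vanish, and there are signs $\gamma_0,\dots,\gamma_d$ such that*
$$s_T=\gamma_0\prod_{j\in T}\gamma_j\qquad\text{whenever }y(T)<1. \tag{5}$$

**Corollary 1.** *For fixed $k\ge2$, the proportion of sign patterns with $\tilde d=d/k$ tends to one as $d\to\infty$.*

*Proof.* If $\tilde d>d/k$, then at most $k\tau<d/2$ indices have $y_j\ge1/k$. Equation (5) holds for all $T$ within the remaining indices. Counting the choices of this index set and of the signs $\gamma_j$ bounds the proportion of such patterns by $2^{2d+1}2^{-\binom{\lceil d/2\rceil}{k}}$, which tends to zero. $\square$

Proposition 1 also identifies the least favorable functions when $\tilde d>d/k$. They bend sharply across a hyperplane whose normal has entries $\gamma_jw^{y_j}$. The bend leaves room for small bumps on windows with sides proportional to $w^{1-y_j}$.

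**Proposition 2.** *There are a smooth function $r_0$ and $N\ge cn^{1-\rho}$ smooth functions $b_q$, with disjoint supports and $c/n\le\|b_q\|_2^2\le C/n$, such that*
$$r_\omega=r_0+\sum_{q=1}^N\omega_qb_q\in\mathcal F(s)\qquad\text{for all }\omega\in\{0,1\}^N.$$
*The mixed differences of $r_\omega$ of orders $1,\dots,k-1$ can be given any prescribed signs.*

### 2.5 Local additive approximation based on the Haar system

Let $A_{j,m}$ average over dyadic intervals of length $2^{-m}$ in the coordinate $x_j$. Put $D_{j,0}=A_{j,0}$ and $D_{j,m}=A_{j,m}-A_{j,m-1}$ for $m\geq1$. For a *level* $\ell\in\{0,1,\dots\}^d$, write
$$r_\ell=D_{1,\ell_1}\cdots D_{d,\ell_d}\,r,\qquad|\ell|=\ell_1+\dots+\ell_d.$$
Then $r=\sum_\ell r_\ell$ is the orthogonal tensor Haar expansion. See Neumann (2000) for the use of tensor wavelets in multivariate estimation.

Level $\ell$ has an orthonormal basis $\{\psi_{\ell,R}\}$ indexed by $M_\ell$ congruent boxes $R$ that partition the cube. Here $2^{|\ell|-d}\le M_\ell\le2^{|\ell|}$ and $|\psi_{\ell,R}|=M_\ell^{1/2}\mathbf 1_R$. The coefficients $\theta_{\ell,R}$ of $r$ therefore satisfy
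$$\sum_R|\theta_{\ell,R}|=M_\ell^{1/2}\|r_\ell\|_1. \tag{6}$$

To see the connection with local additivity, take dyadic numbers $h\le w$. Keep the levels whose largest entry is at most $\log_2(1/h)$ and whose second largest entry is at most $\log_2(1/w)$. Their span consists exactly of the functions that are additive on each dyadic cube of side $w$, with step components of mesh $h$. Least squares in this space is a regressogram version of the estimator of Park and Seifert (2008). The dimension of the space is of order $(w^{d-1}h)^{-1}$, as in their variance formula.

The following bounds control the bias caused by omitting a level.

**Proposition 3.** *For every $r\in\mathcal F(s)$ and every level $\ell$,*
$$\|r_\ell\|_1\le C2^{-\ell(T)}\qquad\text{if }|T|\le k, \tag{7}$$
$$\|r_\ell\|_2^2\le C2^{-\ell(F)}\qquad\text{if }|F|\le2k-1\text{ or }F\text{ is frustrated}. \tag{8}$$

For $k=2$ and windows of side $w$, (7) gives an absolute bias of order $w^2$ on average. The squared bias can still be of order $w^3$, because all interactions may concentrate on one thin slab. By (8), a level that resolves the four coordinates of a frustrated set at scale $w$ contributes only $O(w^4)$.

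The reason is that $r''_{ai}r''_{bj}-r''_{aj}r''_{bi}$ is the Jacobian of the map $(x_i,x_j)\mapsto(r'_a,r'_b)$, and under (1) its two terms cannot cancel. Controlling products of derivatives through a Jacobian is an idea from compensated compactness (Tartar 1979). Lemma 1 in the Appendix is an elementary version that needs no derivatives.

### 2.6 Data-adaptive parameter selection

We let the windows vary with location and direction by selecting individual Haar terms. Put $t=\log_2n$ and $\mathcal L=\{\ell:\max_j\ell_j\le t\}$. Let $\mathcal G$ be the countable set of functions
$$g=n^{-1/2}\sum_{\ell\in\mathcal L}\sum_Rz_{\ell,R}\,\psi_{\ell,R},\qquad z_{\ell,R}\in\mathbb Z.$$
With $N_\ell=\sum_R|z_{\ell,R}|$, define
$$\mathrm{pen}(g)=\sum_{\ell\in\mathcal L}\log\Big\{(N_\ell+2)^2\,2^{\min(M_\ell,N_\ell)}\binom{M_\ell+N_\ell}{N_\ell}\Big\}.$$
Let $\bar g$ denote $g$ truncated to $[-1,1]$, and put $\lambda=1/(4\sigma^2+2)$. Choose $\hat g\in\mathcal G$ to minimize
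$$\lambda\sum_{i=1}^n\{Y_i-\bar g(\mathbf X_i)\}^2+\mathrm{pen}(g),$$
breaking ties by a fixed enumeration. The estimator $\hat r$ is the truncation of $\hat g$. The minimum exists because only finitely many $g$ have a penalty below any given bound. We make no claim about the cost of computing it.

The next inequality is a standard instance of complexity regularization (Barron 1991).

**Proposition 4.** *Assume (A.3), (A.4) and $|r|\le1$. For every $g\in\mathcal G$,*
$$\mathrm{MISE}[\hat r]\le4B\|g-r\|_2^2+\frac{4\,\mathrm{pen}(g)}{\lambda n}.$$

**Proposition 5.** *For every $r\in\mathcal F(s)$ there is a $g\in\mathcal G$ with*
$$\|g-r\|_2^2+\mathrm{pen}(g)/n\le Cn^{-\rho}(\log n)^{d+1}.$$
*The right side can be replaced by $Cn^{-\rho}$ if $k<d$ and $2k\tau>d-2k$, and by $Cn^{-2/3}$ if $r$ is additive.*

## 3 Numerical illustration

Let $k=2$. A set of four covariates is frustrated if it contains exactly one pair of substitutes, and it is not frustrated if it contains none.

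Suppose first that there are $p\le d/4$ disjoint pairs of substitutes and that all other pairs are complements. Giving weight one to one member of each of the $p$ pairs is feasible in (2). There are also $p$ disjoint frustrated sets, so $\tau=p$. Each pair of substitutes thus lowers the equivalent dimension by $2/3$, until it reaches $d/2$.

Suppose next that $d\ge6$, that covariates $1,2,3$ are mutual substitutes, and that all other pairs are complements. Giving weight $1/2$ to each of these three is feasible. Adding the constraints for $\{1,2,4,5\}$, $\{2,3,5,6\}$ and $\{1,3,4,6\}$ shows that $\tau=3/2$. Hence the linear program (2) cannot be replaced by its integer version.

| Restriction | $\tau$ | $\tilde d$ | Rate |
|---|---|---|---|
| Monotonicity only ($k=1$) | $0$ | $22$ | $n^{-1/12}$ |
| All pairs complements | $0$ | $22/3$ | $n^{-3/14}$ |
| One pair of substitutes | $1$ | $20/3$ | $n^{-3/13}$ |
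| Three mutual substitutes | $3/2$ | $19/3$ | $n^{-6/25}$ |
| Three disjoint pairs of substitutes | $3$ | $6$ | $n^{-1/4}$ |
| Complements with diminishing returns, under (A.1′) | $3$ | $6$ | $n^{-1/4}$ |

*Table 1: Minimax rates for $d=12$. Our bounds match up to constants in the last two rows, and up to logarithmic factors in the others.*

## Appendix

**Proof of Proposition 1.** The hypothesis implies $d\ge2k+1$. Let $a$ be the $(2k+1)$th smallest entry of $y$. At least $d-2k$ entries are at least $a$, so $(d-2k)a\le\tau$, and hence $2ka<1$. Every frustrated set has $2k$ elements, so the vector with entries $(y_j-a)_+/(1-2ka)$ is feasible in (2). Therefore
$$\tau(1-2ka)\le\sum_j(y_j-a)_+\le\tau-(d-2k)a.$$
Since $2k\tau<d-2k$, this forces $a=0$. Thus $Z=\{j:y_j=0\}$ has at least $2k+1$ elements.

For $k=1$, (5) is trivial, so let $k\ge2$. Fix distinct $i,j$ with $y_i+y_j<1$. For sets $S$ of size $k-1$ that avoid $i$ and $j$, put $\eta_{ij}(S)=s_{S+i}s_{S+j}$. A set of weight less than one is not frustrated. Hence
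$$\eta_{ij}(S)=\eta_{ij}(S')\quad\text{if }S\cap S'=\emptyset\text{ and }y(S)+y(S')+y_i+y_j<1. \tag{9}$$

The set $Z\setminus\{i,j\}$ has at least $2k-1$ elements. Any two of its $(k-1)$-subsets that differ in one element are therefore both disjoint from a third. By (9), $\eta_{ij}(S)$ takes a single value $\eta_{ij}$ on all these subsets. Every $S$ with $y(S)+y_i+y_j<1$ is disjoint from one of them, so it also has $\eta_{ij}(S)=\eta_{ij}$.

Relabel so that $1\in Z$. Put $\gamma_i=\eta_{i1}$ if $i\ne1$ and $y_i<1$, and $\gamma_i=1$ otherwise. Evaluating on a set $S\subset Z\setminus\{1,i,j\}$ gives $\eta_{ij}=\gamma_i\gamma_j$ whenever $y_i+y_j<1$.

It follows that, if $y(T)<1$, the product $s_T\prod_{j\in T}\gamma_j$ does not change when an element of $T$ is exchanged for an element of $Z\setminus T$. Such exchanges do not increase $y(T)$, and they lead from $T$ to any fixed $k$-subset of $Z$. The product thus has a common value $\gamma_0$ on all $T$ with $y(T)<1$. $\square$

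**Proof of Proposition 2.** Fix a smooth function $\phi\not\equiv0$ with compact support in $(0,1)^d$. For a box $Q$, let $\phi_Q$ be $\phi$ translated and rescaled coordinatewise to $Q$. Write $\partial_T=\prod_{j\in T}\partial/\partial x_j$ and $x^T=\prod_{j\in T}x_j$.

It suffices to construct smooth functions $G_\omega=G_0+\sum_q\omega_qb_q$, with $N$ and $b_q$ as in the statement, that have the following two properties uniformly in $n$ and $\omega$.

(a) $G_\omega$ and its derivatives of order less than $k$ are bounded by $C$.

(b) $s_T\partial_TG_\omega\ge-C$ for all $T$ with $|T|=k$.

Indeed, adding $C\sum_{|T|=k}s_Tx^T$ then gives (A.1). To obtain prescribed signs of lower order, add $\sum_{1\le|S|<k}\pm C_{|S|}x^S$, choosing $C_{k-1},\dots,C_1$ large enough in turn. Finally, multiplication by a small constant gives (A.2), because a sum of $|\Delta_Ir|$ over a grid in $S$ is at most $\sup|\partial_Sr|$.

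*Case $2k\tau\ge d-2k$.* Put $w=n^{-1/(2k+d)}$ and $G_0=0$. Take $\lfloor1/w\rfloor^d$ cubes $Q$ of side $w$ with disjoint interiors, and use the bumps $w^k\phi_Q$. Their squared norms are of order $w^{2k+d}=1/n$, and their number is of order $n^{1-\rho}$. Properties (a) and (b) are immediate.

*Case $2k\tau<d-2k$.* Take $y$ and $\gamma$ from Proposition 1, with $y_1=0$. By optimality, $y_j\le1$ for all $j$. Put
$$w=n^{-1/(2k-2+d-\tau)},\qquad w_j=w^{1-y_j},\qquad\xi(\mathbf x)=\sum_{j=1}^d\gamma_jw^{y_j}x_j-\frac{\gamma_1}2.$$
Let $\chi\ge0$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $H$ vanish on $(-\infty,-2]$ and satisfy $H^{(k)}=\chi$. Define
$$G_0(\mathbf x)=\gamma_0w^{k-1}H(\xi(\mathbf x)/w).$$
For $0\le m<k$ we have $|H^{(m)}(z)|\le C(1+|z|)^{k-1-m}$, so $G_0$ satisfies (a). For $|T|=k$,
$$\partial_TG_0=\Big(\gamma_0\prod_{j\in T}\gamma_j\Big)\,w^{y(T)-1}\chi(\xi/w). \tag{10}$$

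Let $\delta=1/(4d)$. For each $j\ge2$, place $\lfloor1/w_j\rfloor$ consecutive intervals of length $\delta w_j$ in $[0,\delta]$. For each choice of left endpoints $a_2,\dots,a_d$, there is an $a_1\in[1/4,3/4]$ with $\xi(\mathbf a)=0$. The boxes $Q=\prod_j[a_j,a_j+\delta w_j]$ lie in the unit cube, have disjoint interiors, and are contained in the slab $\{|\xi|\le w\}$.

Use the bumps $c_1w^{k-1}\phi_Q$, where $c_1$ is a small constant. Their squared norms are of order $w^{2k-2}\prod_jw_j=1/n$. Their number is of order $\prod_{j\ge2}w_j^{-1}=nw^{2k-1}=n^{1-\rho}$. They satisfy (a) because $w_j\geq w$. For $c_1$ small enough and $|T|=k$,
$$\Big|\partial_T\sum_q\omega_qb_q\Big|\le w^{y(T)-1}\mathbf 1\{|\xi|\le w\}. \tag{11}$$
If $y(T)<1$, then (5), (10) and (11) give $s_T\partial_TG_\omega\ge0$. If $y(T)\ge1$, the right sides of (10) and (11) are bounded. This proves (b). $\square$

**Proof of Proposition 3.** We need two lemmas.

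**Lemma 1.** *Let $U$ and $V$ be functions on $[0,1]^2$, each monotone in each argument. Encode the four directions of monotonicity by signs, and suppose that their product is $-1$. Let $\{J\times K\}$ be a grid, and choose points $p_J\in J$ and $q_K\in K$. Then*
$$\sum_{J,K}|\Delta_JU(q_K)|\,|\Delta_KV(p_J)|\le4\sup|U|\,\sup|V|.$$

*Proof.* We may reflect the axes and change the sign of $V$. So assume that $U$ is nondecreasing in both arguments, while $V$ is nonincreasing in the first and nondecreasing in the second. Write $J=[J^-,J^+]$ and $K=[K^-,K^+]$. The summand is the area of the open, possibly empty, rectangle
$$\big(U(J^-,q_K),\,U(J^+,q_K)\big)\times\big(V(p_J,K^-),\,V(p_J,K^+)\big).$$

These rectangles are pairwise disjoint. To see this, order the intervals from left to right. Any two distinct pairs can be labelled $(J,K)$ and $(J',K')$ so that one of the following holds.

- $J<J'$ and $K\le K'$. Then $U(J^+,q_K)\le U(J'^-,q_{K'})$.
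- $K<K'$ and $J\ge J'$. Then $V(p_J,K^+)\le V(p_{J'},K'^-)$.

All the rectangles lie in one rectangle of area $4\sup|U|\sup|V|$, and the bound follows. $\square$

**Lemma 2.** *Let $r\in\mathcal F(s)$, and suppose that $|F|\le2k-1$ or that $F$ is frustrated. Then $\sum_I(\Delta_Ir)^2\le C$ everywhere, for every grid in $F$.*

*Proof.* Let $|S|=k-1$. For a box $I$ in $S$, put $\nu(I)=\sup|\Delta_Ir|$. By (A.1), $\Delta_Ir$ is monotone in each remaining coordinate $x_j$, in the direction $s_{S+j}$. The supremum is therefore attained at one of two opposite corners, and these corners do not depend on $I$. By (A.2), every grid in $S$ satisfies
$$\sum_I\nu(I)\le2^{k+1}. \tag{12}$$

Now fix the coordinates outside $F$. If $|F|\le k$, the claim follows from $\sum_I|\Delta_Ir|\le2^k$.

If $k<|F|\le2k-1$, partition $F$ into $S$ and $T$, with $|S|=k-1$ and $|T|\le k$. For boxes $I$ in $S$ and $I'$ in $T$ from the grid,
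$$|\Delta_{I\times I'}r|\le2^k\nu(I),\qquad\sum_{I'}|\Delta_{I\times I'}r|\le2^{k-1}2^k.$$
Multiply these bounds and apply (12).

Finally, let $F$ be frustrated, with a partition as in (1). Fix boxes $I$ in $S$ and $I'$ in $S'$ from the grid. Define functions of $(x_i,x_j)$ by
$$U=\sum_{v'}\Delta_Ir\big|_{x_{S'}=v'},\qquad V=\sum_v\Delta_{I'}r\big|_{x_S=v},$$
where $v$ and $v'$ run over the vertices of $I$ and $I'$. The function $U$ is monotone in the directions $s_{S+i},s_{S+j}$, and $V$ is monotone in the directions $s_{S'+i},s_{S'+j}$. Moreover, $|U|\le2^{k-1}\nu(I)$ and $|V|\le2^{k-1}\nu(I')$.

Let $J$ and $K$ be grid intervals in the coordinates $i$ and $j$. The terms making up $\Delta_JU(q)$ all have the same sign, and so do those making up $\Delta_KV(p)$. Hence $|\Delta_{I\times I'\times J\times K}r|$ is bounded by each of
$$|\Delta_JU(K^-)|+|\Delta_JU(K^+)|\qquad\text{and}\qquad|\Delta_KV(J^-)|+|\Delta_KV(J^+)|.$$
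Multiplying these two bounds and applying Lemma 1 four times gives
$$\sum_{J,K}(\Delta_{I\times I'\times J\times K}r)^2\le C\nu(I)\nu(I').$$
Sum over $I$ and $I'$ using (12). $\square$

We return to Proposition 3. Indices with $\ell_j=0$ can be deleted from $T$ and $F$, since a frustrated set with an index deleted has size $2k-1$. So assume that $\ell_j\ge1$ on the set considered, and denote that set by $F$ in both cases. Each $D_{j,m}$ is a contraction on $L_1$ and on $L_2$. It is therefore enough to bound $D_Fr=\prod_{j\in F}D_{j,\ell_j}r$.

Put $h_j=2^{-\ell_j}$ and fix the coordinates outside $F$. On a dyadic box $R=\prod_{j\in F}[a_j,a_j+2h_j)$,
$$|D_Fr|=2^{-|F|}\Big|\int_{[0,1]^F}\Delta_{I(R,u)}r\,du\Big|,\qquad I(R,u)=\prod_{j\in F}\big[a_j+u_jh_j,\ a_j+(1+u_j)h_j\big].$$
For fixed $u$, the boxes $I(R,u)$ form a grid. Jensen's inequality gives, for $p=1,2$,
$$\int|D_Fr|^p\,dx_F\le2^{-\ell(F)}\int_{[0,1]^F}\sum_R|\Delta_{I(R,u)}r|^p\,du. \tag{13}$$
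For $p=1$ and $|F|\le k$, the sum is at most $2^k$. For $p=2$, it is bounded by Lemma 2. Integrating over the remaining coordinates proves (7) and (8). $\square$

**Proof of Proposition 4.** At most $2^{\min(M,N)}\binom{M+N}{N}$ vectors in $\mathbb Z^M$ have absolute entries summing to $N$. Since $\sum_{N\geq0}(N+2)^{-2}<1$, we have $\sum_{g\in\mathcal G}e^{-\mathrm{pen}(g)}\le1$.

Fix $g$ and put $u=\bar g-r$, so that $|u|\le2$. Let
$$W_i(g)=\{Y_i-\bar g(\mathbf X_i)\}^2-\varepsilon_i^2=u(\mathbf X_i)^2-2\varepsilon_iu(\mathbf X_i).$$
By (A.4) and the choice of $\lambda$,
$$E[e^{-\lambda W_i(g)}\mid\mathbf X_i]\le e^{-\lambda u(\mathbf X_i)^2/2}\le1-\lambda u(\mathbf X_i)^2/4.$$
By independence,
$$E\sum_{g\in\mathcal G}\exp\Big\{\frac{\lambda n}4\int(\bar g-r)^2f-\lambda\sum_iW_i(g)-\mathrm{pen}(g)\Big\}\le1.$$
Keep only the term $g=\hat g$ and apply Jensen's inequality. The definition of $\hat g$ then gives, for any fixed $g$,
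$$\frac{\lambda n}4\,\mathrm{MISE}[\hat r]\le E\Big[\lambda\sum_iW_i(\hat g)+\mathrm{pen}(\hat g)\Big]\le\lambda n\int(\bar g-r)^2f+\mathrm{pen}(g).$$
It remains to use $|\bar g-r|\le|g-r|$ and $f\le B$. $\square$

**Proof of Proposition 5.** For a real vector $\ell\ge0$, let $m(\ell)$ be the sum of its $k$ largest entries. Let $e(\ell)$ be the maximum of $\ell(F)$ over the sets $F$ allowed in (8). Define
$$\Phi_t(\ell)=\max\Big\{t-|\ell|,\ \ m(\ell)+\frac{t-|\ell|}2,\ \ e(\ell)\Big\},\qquad\ell^*=\frac t{2k+d}(1,\dots,1).$$

**Lemma 3.** *We have $\Phi_t(\ell)\ge\rho t$. If $k<d$ and $2k\tau>d-2k$, then $\Phi_t(\ell)\ge\rho t+c\|\ell-\ell^*\|$, where $\|\cdot\|$ is the Euclidean norm.*

*Proof.* By homogeneity we may take $t=1$. Write $\Phi=\Phi_1(\ell)$ and $m=m(\ell)$. By definition,
$$1\le\Phi+|\ell|,\qquad1\le2\Phi+|\ell|-2m. \tag{14}$$
Note that $\Phi_1(\ell^*)=2k/(2k+d)$. A convex piecewise linear function on a polyhedron grows at least linearly away from a unique minimizer. For the second assertion it is thus enough to show that $\Phi=2k/(2k+d)$ implies $\ell=\ell^*$.

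*Case $d<2k$.* Since $m\ge k|\ell|/d$, the second inequality in (14) gives $1\le2\Phi-(2k/d-1)|\ell|$. Adding $2k/d-1$ times the first inequality yields $\Phi\ge2k/(2k+d)$. Equality forces $|\ell|=d/(2k+d)$ and $m=k|\ell|/d$. If $k<d$, this means $\ell=\ell^*$.

*Case $d\ge2k$.* Let $u$ be the $(2k-1)$th largest entry of $\ell$. Since $e(\ell)\le\Phi$, we have $u\le\Phi/(2k-1)$. Put $y_j=(u-\ell_j)_+$ and $v_j=(\ell_j-u)_+$. Every frustrated $F$ satisfies $y(F)\ge2ku-\ell(F)\ge2ku-\Phi$. By (2),
$$\sum_jy_j\ge\tau(2ku-\Phi)_+.$$

At most $2k-1$ of the $v_j$ are nonzero, so $m\ge ku+\frac k{2k-1}\sum_jv_j$. Also, $|\ell|=du+\sum_jv_j-\sum_jy_j$. Substituting into (14) gives
$$1\le2\Phi+(d-2k)u-\sum_jy_j-\frac{\sum_jv_j}{2k-1}\le2\Phi+(d-2k)u-\tau(2ku-\Phi)_+. \tag{15}$$
As a function of $u$, the right side is nondecreasing up to $\Phi/(2k)$ and linear afterwards. Its maximum on $[0,\Phi/(2k-1)]$ is therefore attained at $\Phi/(2k)$ or at $\Phi/(2k-1)$. This gives
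$$1\le\Phi\max\Big\{\frac{2k+d}{2k},\ \frac{2k-2+d-\tau}{2k-1}\Big\}=\frac\Phi\rho.$$

Now suppose that $2k\tau>d-2k$ and $\Phi=2k/(2k+d)$. The right side of (15) equals one at $u=\Phi/(2k)$ and is strictly decreasing afterwards. Hence $u\le1/(2k+d)$, and the first inequality in (15) forces $y=v=0$. All entries of $\ell$ thus equal $u$. The first inequality in (14) gives $u\ge1/(2k+d)$, so $\ell=\ell^*$. $\square$

We now construct $g$ level by level. By (6) and (7),
$$\sqrt n\sum_R|\theta_{\ell,R}|\le\Lambda_\ell:=C\,2^{(t+|\ell|)/2-m(\ell)}.$$
For each $\ell\in\mathcal L$ there are two options.

The first option is to obtain $z_{\ell,R}$ by rounding $\sqrt n\,\theta_{\ell,R}$ towards zero. Then $N_\ell\le\Lambda_\ell$. Each rounding error is at most $\min(1,\sqrt n|\theta_{\ell,R}|)$, so the squared error on this level is at most $\min(M_\ell,\Lambda_\ell)/n$. For $N\geq1$ we have
$$\log\Big\{2^{\min(M,N)}\binom{M+N}N\Big\}\le\min(M,N)\,\{3+|\log(M/N)|\},$$
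and the right side is increasing in real $N>0$. The level therefore contributes to $\|g-r\|_2^2+\mathrm{pen}(g)/n$ at most
$$\frac Cn\min(M_\ell,\Lambda_\ell)\,\{1+|\log(M_\ell/\Lambda_\ell)|\}+\frac{Ct}n.$$

The second option is to set all $z_{\ell,R}=0$. By (8), the contribution is then at most $C2^{-e(\ell)}+C/n$.

Choose the better option on each level. By (8) with $|F|=1$, the levels outside $\mathcal L$ contribute at most $Ct^{d-1}/n$ in total. Orthogonality now gives
$$\|g-r\|_2^2+\frac{\mathrm{pen}(g)}n\le C\sum_{\ell\in\mathcal L,\ r_\ell\ne0}\Big(1+\big|2m(\ell)+|\ell|-t\big|\Big)2^{-\Phi_t(\ell)}+\frac{Ct^{d+1}}n. \tag{16}$$
The last term is negligible because $\rho\le2/3$. The sum has at most $(t+1)^d$ terms, and by Lemma 3 each is at most $Ctn^{-\rho}$. This proves the general bound.

If $k<d$ and $2k\tau>d-2k$, use the second part of Lemma 3 and the identity $2m(\ell^*)+|\ell^*|=t$. The sum in (16) is then at most
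$$Cn^{-\rho}\sum_{\ell\in\mathbb Z^d}(1+\|\ell-\ell^*\|)\,2^{-c\|\ell-\ell^*\|}\le Cn^{-\rho}.$$

If $r$ is additive, then $r_\ell=0$ unless $\ell$ has at most one nonzero entry. For such a level, with $|\ell|=q$, we have $m(\ell)=q$ and $\Phi_t(\ell)\ge2t/3+|q-t/3|/2$. The sum in (16) is therefore $O(n^{-2/3})$. $\square$

**Proof of Theorem 2.** For the upper bound, it suffices to prove (8) for a frustrated multiset $F=\{a,b,i,j\}$ with a repeated index. Lemma 3 and Proposition 5 then apply without change, with multiplicities counted.

A product of $-1$ requires $a\ne b$ and $i\ne j$. After exchanging $i$ and $j$ if necessary, we have $a\ne i$ and $b\ne j$. The possible repetitions are then $a=j$, or $b=i$, or both.

Suppose first that $\ell$ vanishes at one of the four indices. Two of the other three are distinct, and we apply (7) to them. For the third, say $q$, boundedness and the Lipschitz condition give $\|r_\ell\|_\infty\le C2^{-\ell_q}$. Now (8) follows from $\|r_\ell\|_2^2\le\|r_\ell\|_1\|r_\ell\|_\infty$.

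Otherwise, use (13) for the set underlying $F$. The grid intervals $J$ and $K$ have lengths $h_i$ and $h_j$. If $a=j$ and $b\ne i$, fix a grid interval $I'$ in the coordinate $b$. Put $V=\Delta_{I'}r$ and
$$U(x_i,x_j)=\sum_{v'}\{r(x_i,x_j+h_j,v')-r(x_i,x_j,v')\},$$
where $v'$ runs over the endpoints of $I'$. Extend $U$ constantly in $x_j$ beyond $1-h_j$. By (A.1′), $U$ is monotone in the directions $s_{ai}$ and $s_{aj}=s_{jj}$, and $|U|\le2h_j$.

The quantity $|\Delta_{I'\times J\times K}r|$ is bounded both by $|\Delta_JU(K^-)|$ and by $|\Delta_KV(J^-)|+|\Delta_KV(J^+)|$. By Lemma 1 and (12), its squares sum over the grid to at most $Ch_j$. This is the additional factor $2^{-\ell_j}$ required in (13). The case $b=i$, $a\ne j$ is symmetric.

If $a=j$ and $b=i$, take
$$U=r(x_i,x_j+h_j)-r(x_i,x_j),\qquad V=r(x_i+h_i,x_j)-r(x_i,x_j),$$
extended in the same way. Then $\Delta_{J\times K}r=\Delta_JU(K^-)=\Delta_KV(J^-)$, and Lemma 1 bounds the sum of squares by $4h_ih_j$. This proves (8).

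For the lower bound, the proof of Proposition 1 applies to the new linear program. Indeed, each constraint still has four terms, and all the former constraints are retained.

Suppose that $s_{ii}$ is prescribed and $2y_i<1$. Choose distinct $b,j\in Z\setminus\{i\}$. The multiset $\{i,b,i,j\}$ has weight less than one, so it is not frustrated. By (5),
$$s_{ii}=s_{ij}s_{bi}s_{bj}=\gamma_0.$$
Thus (5) also holds for $T=\{i,i\}$. Equations (10) and (11) hold for this multiset as well, so both constructions in Proposition 2 satisfy $s_{ii}\partial_i^2G_\omega\ge-C$ for every prescribed diagonal sign.

Add $C\sum_is_{ii}x_i^2$, with the sum over the prescribed diagonal signs, before adjusting the signs of first order and rescaling. First derivatives remain uniformly bounded, so the rescaled functions satisfy (A.1′) and (A.2). Assouad's lemma applies as in the proof of Theorem 1. $\square$

## References

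Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*. Kluwer.

Beresteanu, A. (2007). Nonparametric estimation of regression functions under restrictions on partial derivatives. Working paper, Duke University.

Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. *Ann. Statist.* 48.

Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49.

Gao, F. and Wellner, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. *J. Multivariate Anal.* 98.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.

Harary, F. (1953). On the notion of balance of a signed graph. *Michigan Math. J.* 2.

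Hütter, J.-C., Mao, C., Rigollet, P. and Robeva, E. (2020). Estimation of Monge matrices. *Bernoulli* 26.

Neumann, M. H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statist. Sinica* 10.

Park, J. and Seifert, B. (2008). Local additive estimation. arXiv:0806.0612.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

Tartar, L. (1979). Compensated compactness and applications to partial differential equations. In *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*. Pitman.

Topkis, D. M. (1998). *Supermodularity and Complementarity*. Princeton University Press.

Toulouse, G. (1977). Theory of the frustration effect in spin glasses: I. *Commun. Phys.* 2.

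Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
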